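# On the length of solutions to a differential inclusion for constrained optimization with monotonically rescaled definable data

Claude

*Autonomous unpublished manuscript*

**Abstract—** Nistri and Quincampoix proved that the trajectories of a penalty differential inclusion have finite length and converge to constrained critical points, provided that the cost and the constraint are regular and subanalytic. Keeping their inclusion and their nondegeneracy condition on the constraint, we prove this for a larger class of data: locally Lipschitz selections of finitely many functions $g_i\circ f_i$. Here the $f_i$ are locally Lipschitz and definable in an o-minimal structure, and the $g_i$ are arbitrary nondecreasing Lipschitz functions. Such data need not be regular or definable, and may violate the Kurdyka–Łojasiewicz inequality. The length of a trajectory is at most its diameter times a constant which depends only on the $f_i$. The result extends to finitely many costs, for the trajectories along which no cost increases in the feasible set. For subanalytic $f_i$ we also prove a simultaneous Łojasiewicz inequality. It gives rates of convergence when the rescalings in the costs are bi-Lipschitz and, if there are several costs, each satisfies a sufficient decrease condition.

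**Notation:**

$B$: open unit ball of $\mathbf R^n$

$\mathbf R_+=[0,+\infty)$

$\mathrm{int}(Q)$, $\mathrm{bd}(Q)$, $\mathrm{co}(Q)$, $\mathrm{diam}(Q)$: interior, boundary, convex hull, diameter of $Q$

$\partial h$: Clarke generalized gradient of $h$

$T_xM$: tangent space to the manifold $M$ at $x$

$\nabla_Mh$: gradient of the restriction of $h$ to $M$

$p\le q$, for $p,q\in\mathbf R^d$: $p_i\le q_i$ for every $i$

increasing path: continuous path whose coordinates are all nondecreasing

## I. Introduction

Let $\phi,V:\mathbf R^n\to\mathbf R$ be locally Lipschitz, and let $S=\{x:V(x)\le0\}$ be compact and nonempty. We are concerned with the problem

$$\min_S\phi. \tag{MP}$$

Fix $R,\sigma>0$ and put $U=S+RB$. Nistri and Quincampoix [22] approach (MP) through the locally absolutely continuous solutions, with values in $U$, of

$$x'(t)\in F(x(t))\quad\text{for almost all (a.a.) }t, \tag{1}$$

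where

$$F(x)=\begin{cases}-\sigma\partial V(x)& x\notin S,\\ -\partial\phi(x)& x\in\mathrm{int}(S),\\ -\partial\phi(x)-[0,\sigma]\partial V(x)& x\in\mathrm{bd}(S).\end{cases}$$

Their conditions on the constraint are that, for some $m,\eta>0$,

$$\|v\|\ge m\quad\text{for all }x\in U\setminus S,\ v\in\partial V(x), \tag{H1}$$

$$V(x)>\eta\quad\text{for all }x\notin U. \tag{H2}$$

We call $C=\{x\in S:0\in F(x)\}$ the set of constrained critical points. When $V$ is regular, its generalized gradients on $\mathrm{bd}(S)$ lie in the normal cone $N_S$, so that $0\in\partial\phi(x)+N_S(x)$ on $C$. Theorem 2 of [22] assumes (H1), (H2), that $\sigma$ is large, and that $\phi$ and $V$ are regular and subanalytic. It states that every solution starting near $S$ has finite length and converges to a critical point.

It is now known that regularity is unnecessary and that any o-minimal structure can replace the subanalytic one. This follows from the nonsmooth Kurdyka–Łojasiewicz inequality [19], [5], [6] and the chain rule of [17], [14]. Uniform bounds on the length are given in [19], [11], [18], and definable sweeping processes are treated in [13]. For definable $C^1$ potentials, Do, Jentzen and Kuckuck have recently shown that secants converge [15] and that trajectories do not oscillate [16]. For data which are not definable, the general finite length theorems known to us assume either a Kurdyka–Łojasiewicz inequality or quasiconvexity [21], [12]. Smoothness alone does not give convergence [1].

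We require none of these properties of $\phi$ and $V$. Let $f=(f_1,\dots,f_k)$ be a list of locally Lipschitz functions on $\mathbf R^n$, definable in one o-minimal structure on the real field. We call a locally Lipschitz function $h$ a *rescaled selection* of $f$ if there are nondecreasing Lipschitz functions $g_i:\mathbf R\to\mathbf R$ such that

$$h(x)\in\{g_1(f_1(x)),\dots,g_k(f_k(x))\}\quad\text{for every }x\in U. \tag{2}$$

Nothing else is asked of the $g_i$. Our assumption is

$$\phi\text{ and }V\text{ are rescaled selections of }f. \tag{H3}$$

Subanalytic data satisfy (H3): take every $g_i$ to be the identity, and compose $\phi$ and $V$ with the projection onto a ball containing $U$ to make them globally subanalytic. If the list is allowed to grow, rescaled selections are stable under maxima, minima, changes of sign and composition with nondecreasing Lipschitz functions. A typical cost is $\max_i g_i(f_i(x))$, the worst of several criteria, each measured on an arbitrary scale.

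The main result, Theorem 2, shows that under (H1) and (H3) every solution on $[0,+\infty)$ converges to a point of $C$. Its length is bounded in terms of $f$ and its diameter only. The new case is that of data which are not definable, and Section III shows that these fall outside the earlier results.

The difficulty is that a trajectory can slide along a surface $g_i(f_i)=g_j(f_j)$. This surface need not be definable, and the gradients of $f_i$ and $f_j$ may almost cancel on it. A Łojasiewicz inequality for each $f_i$ does not control such cancellations. Theorem 1 deals with them by bounding the length of any curve driven by nonnegative combinations of the $-\partial f_i$, provided that each $f_i$ is nonincreasing on the set of times at which it acts.

The same estimate handles several costs (Theorem 3). For multiobjective steepest descent, convergence is known for convex costs [2]. The nonconvex results known to us assume a Łojasiewicz-type inequality instead of deriving it from the data. Theorem 4 proves such an inequality for subanalytic functions, and Theorem 5 uses it to extend the rates of [22, Theorem 3]. A qualitative relative of Theorem 4 is the result of [7] on constraint qualification for diagonally perturbed definable constraints.

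The comparison of a trajectory with a definable curve of worst points is due to Kurdyka [19]; see also [11], [13]. Here that curve must be monotone for several functions at once. We obtain it from Ramsey's theorem and Lemma 1. This lemma is an order analogue of the quasi-convex decomposition of [20], and is related to the monotone cells of [4]. Its induction on slices was suggested by the treatment of Lipschitz functions in [10].

## II. Main Results

### A. Length of curves driven by several definable functions

We use the following facts. For (F1) and (F2) see [24], [25]; (F3) is the projection formula of [6].

**(F1)** A definable family of sets can be partitioned into finitely many $C^1$ cells, compatibly with finitely many given definable subsets. The nonempty fibres of a cell are $C^1$ manifolds homeomorphic to one and the same $\mathbf R^e$. Tangent spaces and connected components of fibres depend definably on the parameters. Every definable family of nonempty sets has a definable selection.

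**(F2)** In a definable family of maps $\gamma$ from intervals to $\mathbf R^n$, each map is $C^1$ and coordinatewise monotone between the points of a finite set of bounded cardinality. Hence $\int\|\gamma'\|$ is at most a fixed multiple of the diameter of the range of $\gamma$.

**(F3)** There is a finite partition of $\mathbf R^n$ into definable $C^1$ manifolds $M$, on which the $f_i$ are $C^1$, such that every $\xi\in\partial f_i(x)$, $x\in M$, projects orthogonally onto $\nabla_Mf_i(x)\in T_xM$. This remains true for finer partitions.

If $x(\cdot)$ is locally absolutely continuous, it follows that for a.a. $t$ with $x(t)\in M$,

$$x'(t)\in T_{x(t)}M,\qquad (f_i\circ x)'(t)=\langle\xi,x'(t)\rangle\quad\text{for all }\xi\in\partial f_i(x(t)). \tag{3}$$

Indeed, this holds whenever the derivatives exist and $t$ is not one of the countably many isolated points of $x^{-1}(M)$.

**Theorem 1:** *Let $f_1,\dots,f_k$ be locally Lipschitz and definable. There is a constant $L$ with the following property. Let $x:I\to\mathbf R^n$ be locally absolutely continuous on an interval $I$. Let $T_1,\dots,T_k\subset I$ be measurable sets such that $f_i\circ x$ is nonincreasing on $T_i$ and*

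$$x'(t)\in-\sum_{i\,:\,t\in T_i}\mathbf R_+\,\partial f_i(x(t))\quad\text{for a.a. }t\in I, \tag{4}$$

*an empty sum being $\{0\}$. Then $\int_I\|x'(t)\|\,dt\le L\,\mathrm{diam}(x(I))$.*

**Proof.** We need two lemmas. The first one involves no dynamics.

**Lemma 1:** *Every definable family $Y=(Y_z)$ of subsets of $\mathbf R^d$ has a finite partition into definable subfamilies $A=(A_z)$ with the following property. Any two points $p\le q$ of $A_z$ are joined by an increasing path in $Y_z$, which depends definably on $(z,p,q)$.*

**Proof.** We argue by induction on $e=\max_z\dim Y_z$. If $e=0$, a partition into cells has fibres with at most one point, and there is nothing to prove.

Let $e\ge1$. By applying $u\mapsto u/(1+|u|)$ to each coordinate, we may suppose that the fibres are bounded. We may also partition $Y$ and treat the parts separately. The parts whose fibres have dimension less than $e$ are covered by induction.

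The cone $T_yY_z\cap\mathbf R^d_+$ is polyhedral and pointed. If it is not $\{0\}$, it has an extreme ray, on which $e-1$ coordinates that are linearly independent on $T_yY_z$ vanish. By (F1), we may therefore suppose that $Y$ is a cell with $e$-dimensional fibres and that one of the following holds at all of its points:

(a) $T_yY_z\cap\mathbf R^d_+=\{0\}$;

(b) for a fixed projection $\pi$ onto $e-1$ coordinates, $T_yY_z\cap\ker\pi$ is a line spanned by a vector of $\mathbf R^d_+$.

We may further suppose that the differential of each coordinate along the fibres vanishes either everywhere or nowhere. In the second case we call the coordinate *free*. At least one coordinate is free, and the others are constant on each $Y_z$.

For a free coordinate $y_i$, the slices $Y_z\cap\{y_i=u\}$ form a definable family of dimension less than $e$, with parameter $(z,u)$. The induction hypothesis for this family gives a finite partition of $Y$. Refine all these partitions into cells. Each resulting cell $A$ has the property

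$(*)$ two points $p\le q$ of $A_z$ which agree in some free coordinate are joined, definably in $(z,p,q)$, by an increasing path in $Y_z$.

By induction, we need only consider the cells $A$ with $e$-dimensional fibres. For these, $A_z$ is open in $Y_z$.

*Case (a).* We show that no two distinct points of $A_z$ are comparable. If $e=1$, the free coordinates are strictly monotone along the arc $Y_z$. By (a) they do not all vary in the same direction, and the claim follows.

Let $e\ge2$. By (a), $Y_z$ contains no nonconstant definable increasing path. So, by $(*)$, distinct points $p\le q$ of $A_z$ differ in every free coordinate. The relation $p\le q$ therefore defines an open and closed subset of

$$\{(p,q)\in A_z\times A_z:p\ne q\}.$$

This space is connected, because $A_z$ is homeomorphic to $\mathbf R^e$ with $e\ge2$. The relation cannot hold for both $(p,q)$ and $(q,p)$, so it never holds.

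*Case (b).* The restriction of $\pi$ to $A_z$ is a submersion. Each connected component of one of its fibres is an increasing arc, parametrized by $y_1+\dots+y_d$ over a bounded interval $(s_0,s_1)$. For $0<\varepsilon<1$, let $b_\varepsilon(p)$ be the point with parameter $s_1-\varepsilon(s_1-s_0)$ on the arc through $p$.

The sets $H_{z,\varepsilon}=b_\varepsilon(A_z)\subset A_z$ form a definable family. They have dimension less than $e$, since $\pi$ is finite-to-one on them. Let $H^1,\dots,H^N$ be the partition of this family given by induction. By o-minimality, for each $(z,p)\in A$ there is an index $j$ such that $b_\varepsilon(p)\in H^j_{z,\varepsilon}$ for all small $\varepsilon$. We partition $A$ according to this index.

Let $p\le q$ in $A_z$ have the same index $j$. Choose definably $\varepsilon$ so small that

$$b_\varepsilon(p),\,b_\varepsilon(q)\in H^j_{z,\varepsilon},\qquad b_\varepsilon(p)\ge p,\qquad b_\varepsilon(q)\ge q.$$

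Follow the arc from $p$ to $b_\varepsilon(p)$. If $b_\varepsilon(p)\le q$, then $b_\varepsilon(p)\le b_\varepsilon(q)$, and we continue to $b_\varepsilon(q)$ along an increasing path in $H_{z,\varepsilon}$.

In either case we have an increasing path in $A_z$ which starts at $p$ and whose endpoint has some free coordinate at least equal to that of $q$. Stop at the first point $w$ which agrees with $q$ in a free coordinate. Then $w\in A_z$ and $w\le q$, so $(*)$ completes the path from $w$ to $q$. Every step is definable in $(z,p,q)$. □

Next, consider a definable family of sets $Z\subset\mathbf R^n\times\mathbf R^d\times\mathbf R_+$, with points $(x,y,\mu)$, such that

(Z1) $\mu$ is bounded on each set $Z\cap\{y_1=s\}$;

(Z2) $\mu\,y_1'\le\|x'\|$ along every $C^1$ curve in $Z$ whose $y$-component is increasing.

Let $\rho<+\infty$ bound the diameter of the projection of $Z$ onto $\mathbf R^n$. For $\omega=(p,s,q)\in\mathbf R^d\times\mathbf R\times\mathbf R^d$, put

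$$Z(\omega)=\{(x,y,\mu)\in Z:\ p\le y\le q,\ y_1=s\},\qquad \Gamma(\omega)=\sup_{Z(\omega)}\mu .$$

Let $D=\{\omega:Z(\omega)\neq\emptyset\}$, and set $\Gamma=0$ outside $D$.

**Lemma 2:** *There are constants $N,K$, common to the whole family, a definable selection $(\hat x,\hat y,\hat\mu)(\omega)\in Z(\omega)$, and a partition of $D$ into at most $N$ definable classes, with the following property. If $\omega=(p,s,q)$ and $\tilde\omega=(\tilde p,\tilde s,\tilde q)$ are in the same class, $\omega\le\tilde\omega$ and $\hat y(\omega)\le\hat y(\tilde\omega)$, then*

$$\int_s^{\tilde s}\Gamma(\tilde p,u,q)\,du\le K\rho .$$

**Proof.** By (Z1), we can choose the selection so that $\hat\mu\ge\Gamma/2$. Lemma 1, applied to the graphs of $\hat y$, gives the classes. It also gives an increasing path in the graph from $(\omega,\hat y(\omega))$ to $(\tilde\omega,\hat y(\tilde\omega))$.

For $u\in[s,\tilde s]$, let $\omega_u=(p_u,u,q_u)$ be the first triple on this path with middle entry $u$. Since $p_u\le\tilde p$ and $q_u\ge q$,

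$$\Gamma(\tilde p,u,q)\le\Gamma(\omega_u)\le2\hat\mu(\omega_u).$$

The map $u\mapsto\hat y(\omega_u)$ is nondecreasing and has first coordinate $u$. By (Z2),

$$\hat\mu(\omega_u)\le\Big\|\frac{d}{du}\hat x(\omega_u)\Big\|$$

for all but finitely many $u$. The maps $u\mapsto\hat x(\omega_u)$ form a definable family, so (F2) gives the estimate. □

We return to Theorem 1. We may suppose that $I$ is compact and that $\rho=2\,\mathrm{diam}(x(I))$ is positive.

Fix a manifold $M$ from (F3) and a nonempty set $J\subset\{1,\dots,k\}$. Let $T$ be the set of times at which (3) and (4) hold, $x(t)\in M$, $x'(t)\ne0$ and $\{i:t\in T_i\}=J$. These finitely many sets cover $\{x'\ne0\}$ up to a null set. Projecting (4) onto the tangent space gives, on $T$,

$$-\frac{x'(t)}{\|x'(t)\|}=\sum_{j\in J}\mu_j(t)\nabla_Mf_j(x(t)),\qquad\mu_j(t)\ge0 .$$

The $\mu_j$ can be chosen as definable functions of $(x(t),x'(t))$, and are then measurable. Taking the scalar product with $x'(t)$, we get

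$$\|x'(t)\|\le\sum_{j\in J}\mu_j(t)\,|(f_j\circ x)'(t)|.$$

It suffices to bound the integral over $T$ of each term. Renumber so that $J=\{1,\dots,d\}$ and the term is the first one, and put $y(t)=(f_1,\dots,f_d)(x(t))$. By monotone convergence we may restrict $T$ to the times at which $\mu_1\le\Lambda$, provided that our bound does not depend on $\Lambda$.

Fix $x_0\in x(I)$. Let $Z$ consist of the triples $(x,(f_1,\dots,f_d)(x),\mu_1)$ with $\mu_1\le\Lambda$ which arise from some $(x,\mu)$ satisfying

$$x\in M,\quad\|x-x_0\|\le\rho/2,\quad\mu\in\mathbf R_+^d,\quad\Big\|\sum_{j\le d}\mu_j\nabla_Mf_j(x)\Big\|\le1. \tag{5}$$

These sets form a definable family with parameters $(x_0,\rho,\Lambda)$, and (Z1) is clear. Condition (Z2) holds because, when $y'\ge0$,

$$\mu_1y_1'\le\sum_j\mu_jy_j'=\Big\langle\sum_j\mu_j\nabla_Mf_j(x),x'\Big\rangle\le\|x'\|.$$

Take $N,K$ from Lemma 2. By Ramsey's theorem [23], there is $n_0$ such that every colouring of the 6-element subsets of $\{1,\dots,n_0\}$ with $N2^d$ colours is constant on the 6-element subsets of some 9-element set. We claim that

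$$\int_T\mu_1|y_1'|\,dt\le2n_0K\rho,$$

which will prove the theorem.

Suppose not. Cut $I$ into $2n_0$ consecutive intervals, each contributing more than $K\rho$ to the integral, and choose a point of $T$ in every second one. We obtain times $t_1>\dots>t_{n_0}$ in $T$ such that

$$\int_{T\cap[t_j,t_i]}\mu_1|y_1'|\,dt>K\rho\qquad\text{for }i<j. \tag{6}$$

Put $P_j=y(t_j)$ and $s_j=y_1(t_j)$. Then $P_1\le\dots\le P_{n_0}$, and $\omega(i,j,l):=(P_i,s_j,P_l)$ belongs to $D$ for $i<j<l$.

Colour the set $\{j_1<\dots<j_6\}$ by two data: the class of $\omega(j_1,j_3,j_5)$, and the set of coordinates in which $\hat y(\omega(j_1,j_3,j_5))$ is strictly larger than $\hat y(\omega(j_2,j_4,j_6))$. Keep nine indices on which the colour is constant and renumber them $1,\dots,9$. Put $\omega_j=\omega(j,j+2,j+4)$ for $1\le j\le5$.

If a coordinate $l$ occurred in the common colour, we would have $\hat y_l(\omega_1)>\dots>\hat y_l(\omega_5)$. This is impossible, because $\hat y(\omega_1)\le P_5\le\hat y(\omega_5)$. Hence $\hat y(\omega_1)\le\hat y(\omega_2)$. Moreover $\omega_1\le\omega_2$, and these two triples are in the same class. Lemma 2 gives

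$$\int_{s_3}^{s_4}\Gamma(P_2,u,P_5)\,du\le K\rho. \tag{7}$$

For $t\in T\cap[t_4,t_3]$ we have $P_2\le y(t)\le P_5$, and so $\mu_1(t)\le\Gamma(P_2,y_1(t),P_5)$. Since $y_1$ is monotone on $T$, it takes only countably many values more than once there. The change of variables formula for the absolutely continuous function $y_1$ now shows that $\int_{T\cap[t_4,t_3]}\mu_1|y_1'|\,dt$ is at most the left side of (7). This contradicts (6). □

### B. Convergence of trajectories for rescaled definable data

**Theorem 2:** *Assume (H3). There is a constant $L$, depending only on $f$, such that the following holds for every $\sigma>0$ and every solution $x:I\to U$ of (1).*

*(i) The function $V\circ x$ is nonincreasing while $x$ is outside $S$. Once $x$ is in $S$, it stays there and $\phi\circ x$ is nonincreasing.*

*(ii) $\int_I\|x'(t)\|\,dt\le L\,\mathrm{diam}(x(I))$.*

*(iii) If (H1) holds and $I=[0,+\infty)$, then $x$ reaches $S$ by the time $L\,\mathrm{diam}(U)/(\sigma m)$ and converges to a point of $C$.*

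**Proof.** Let $h$ be as in (2), and call $i$ *active* at $x$ if $h(x)=g_i(f_i(x))$. The gradients of $h$ and $g_i\circ f_i$ agree almost everywhere on the relatively closed set where $i$ is active. By the gradient formula and the chain rule [9, Theorems 2.5.1 and 2.3.9], every element of $\partial h(x)$ can be written as

$$\sum_{i\text{ active}}w_ia_i\xi_i,\qquad w_i\ge0,\quad\sum w_i=1,\quad a_i\in\partial g_i(f_i(x)),\quad\xi_i\in\partial f_i(x). \tag{8}$$

Here $a_i\ge0$, since $g_i$ is nondecreasing. Consider the Borel sets

$$E_i^-=\{u:g_i(v)<g_i(u)\text{ for all }v<u\},\qquad E_i^+=\{u:g_i(v)>g_i(u)\text{ for all }v>u\}.$$

The function $g_i$ is strictly increasing on each of them, and is constant near any point which belongs to neither. Let $X_i^\pm(h)$ be the set of $x\in U$ at which $i$ is active and $f_i(x)\in E_i^\pm$. Then $a_i=0$ in (8) unless $x\in X_i^-(h)\cup X_i^+(h)$. For either fixed sign,

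$$x,\tilde x\in X_i^\pm(h),\quad h(x)\le h(\tilde x)\quad\Longrightarrow\quad f_i(x)\le f_i(\tilde x). \tag{9}$$

Given a solution, define

$$T_i^\pm(V)=\{t:x(t)\in X_i^\pm(V),\ V(x(t))\ge0\},\qquad T_i^\pm(\phi)=\{t:x(t)\in X_i^\pm(\phi)\cap S\}.$$

By (8), the solution satisfies (4) for these $4k$ sets and the list $f$ repeated four times. By (3), for a.a. $t$,

$$\|x'(t)\|^2=-\sum\lambda\,(f_i\circ x)'(t), \tag{10}$$

with one term, and one coefficient $\lambda\ge0$, for each of the sets which contains $t$. We discard the countably many times which are isolated in one of the sets.

On an interval spent outside $S$, only the sets $T_i^\pm(V)$ occur. Suppose that $(V\circ x)'(t)>0$ at a time where (10) holds. Taking difference quotients within these sets and using (9), we find $(f_i\circ x)'(t)\ge0$ in every term of (10). Thus $x'(t)=0$, and so $(V\circ x)'(t)=0$, a contradiction. Hence $V\circ x$ is nonincreasing outside $S$. In particular, $x$ cannot leave $S$.

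On an interval spent in $S$, the function $V\circ x$ vanishes on $T_i^\pm(V)$. By (9), $f_i\circ x$ is constant there, so the corresponding terms of (10) vanish. The preceding argument then applies to $\phi$. This proves (i).

By (i) and (9), $f_i\circ x$ is nonincreasing on each of the sets $T_i^\pm(V)$ and $T_i^\pm(\phi)$. Theorem 1 gives (ii).

Under (H1), the speed outside $S$ is at least $\sigma m$. Together with (ii), this bounds the entrance time. By (ii) again, $x(t)$ converges to some $c\in S$, and there are times $t_j\to+\infty$ with $x'(t_j)\in F(x(t_j))$ and $x'(t_j)\to0$. The restriction of $F$ to $S$ has closed graph, so $0\in F(c)$. □

**Remark 1:** For a pure maximum, the monotonicity of the $g_i$ can be traded for smoothness. Theorem 2 remains true if $V$ is a rescaled selection of $f$ and $\phi=\max_ig_i\circ f_i$, with arbitrary $g_i\in C^1(\mathbf R)$.

Indeed, (8) then holds with $a_i=g_i'(f_i(x))$, and (3) gives $(\phi\circ x)'=-\|x'\|^2$ almost everywhere while $x$ is in $S$. Suppose that $i$ is active at $x(t)\in S$ and that $a_i>0$. For $\tau\ge t$,

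$$g_i(f_i(x(\tau)))\le\phi(x(t))=g_i(f_i(x(t))).$$

Hence the continuous function $f_i\circ x$ never again exceeds $f_i(x(t))$. If $a_i<0$, the same is true of $-f_i$. So Theorem 1 applies to a list made of the $\pm f_i$.

### C. Several costs and rates of convergence

Let $\phi_1,\dots,\phi_\nu:\mathbf R^n\to\mathbf R$ be locally Lipschitz. From now on, $\partial\phi(x)$ is replaced in the definition of $F$ by $\mathrm{co}\bigcup_l\partial\phi_l(x)$, so that $C$ consists of Pareto critical points.

We call a solution *monotone* if every $\phi_l\circ x$ is nonincreasing while $x$ is in $S$. This is the case if, for some $\gamma>0$,

$$(\phi_l\circ x)'(t)\le-\gamma\|x'(t)\|^2\quad\text{for all }l\text{ and a.a. }t\text{ with }x(t)\in S. \tag{11}$$

Steepest descent solutions, for which $x'(t)$ is the element of least norm of $F(x(t))$, satisfy (11) with $\gamma=1$. Indeed, minimality gives $\langle\xi,x'(t)\rangle\le-\|x'(t)\|^2$ for all $\xi\in\partial\phi_l(x(t))$.

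**Theorem 3:** *Let $V,\phi_1,\dots,\phi_\nu$ be rescaled selections of $f$. Then (ii) and (iii) of Theorem 2 hold for every monotone solution, with $L$ depending only on $f$ and $\nu$.*

*Assume in addition (H1), (H2) and $\sigma>3\ell/m$, where $\ell$ is a common Lipschitz constant of the $\phi_l$ on $U$. Then from every $x_0$ with $V(x_0)\le\eta$ there starts a solution on $[0,+\infty)$ which satisfies (11) with $\gamma=\frac12$.*

**Proof.** For the first assertion, repeat the proof of Theorem 2 with the sets $T_i^\pm(V)$ and $T_i^\pm(\phi_l)$. The monotonicity of the costs is now an assumption.

For the second, suppose first that $x_0\notin S$, and follow a solution of $x'\in-\sigma\partial V(x)$, which exists by [3]. Until it reaches $S$, it stays in the compact set $\{V\le\eta\}\subset U$. It does reach $S$ in finite time, by the length bound and (H1). So we may suppose that $x_0\in S$.

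We first note that

$$\mathrm{dist}(x,S)\le V_+(x)/m\quad\text{near }S,\qquad V_+=\max\{V,0\}. \tag{12}$$

To see this, let $m/2<m'<m$, and let $w$ minimize $V_++m'\|\cdot-x\|$. Then $\|w-x\|\le V_+(x)/m'$, so $w\in U$ if $x$ is close to $S$. If $w$ were outside $S$, then $\partial V(w)$ would contain a vector of norm at most $m'$, against (H1). Letting $m'\to m$ gives (12).

We use a proximal scheme of the kind studied in [8]. Given a step $\tau>0$, let $x_{j+1}$ minimize over $S$ the function

$$\psi_j(x)=\max_l\big(\phi_l(x)-\phi_l(x_j)\big)+\frac{\|x-x_j\|^2}{2\tau}.$$

Since $\psi_j(x_{j+1})\le0$, we have

$$\phi_l(x_{j+1})-\phi_l(x_j)\le-\frac{\|x_{j+1}-x_j\|^2}{2\tau}\quad\text{for all }l, \tag{13}$$

and hence $\|x_{j+1}-x_j\|\le2\ell\tau$. Thus $\psi_j$ has a Lipschitz constant smaller than $\sigma m$ near $x_{j+1}$. By (12), $x_{j+1}$ is an unconstrained local minimizer of $\psi_j+\sigma V_+$. It follows that $(x_{j+1}-x_j)/\tau\in F(x_{j+1})$.

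The piecewise affine interpolants are $2\ell$-Lipschitz. Along a sequence $\tau\to0$ they converge locally uniformly to a curve in $S$, and their derivatives converge weakly in $L^2_{\rm loc}$. The restriction of $F$ to $S$ is upper semicontinuous with compact convex values. So the limit solves (1), by the convergence theorem of [3, Section 1.4]. Finally, (13) and the weak lower semicontinuity of the $L^2$ norm give (11). □

The rates rest on the following inequality. For $k=1$ it is the nonsmooth Łojasiewicz inequality of [5], [6]. For $k\ge2$ it also limits the cancellation between the gradients of different functions.

**Theorem 4:** *Let $f_1,\dots,f_k$ be locally Lipschitz and subanalytic, and let $c\in\mathbf R^n$. There are $\theta\in(0,1)$ and $\kappa>0$ such that*

$$\Big\|\sum_i\lambda_i\xi_i\Big\|\ \ge\ \kappa\sum_i\lambda_i\,\big(f_i(x)-f_i(c)\big)^\theta \tag{14}$$

*for all $x$ near $c$, all $\lambda_i\ge0$ and all $\xi_i\in\partial f_i(x)$. Both sums run over the indices with $f_i(x)\ge f_i(c)$.*

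**Proof.** We may suppose that the $f_i$ are globally subanalytic and vanish at $c$. Choose the partition in (F3) so that each $f_i$ has constant sign on each $M$. Fix $M$, and renumber so that $f_1,\dots,f_d$ are the functions which are positive on $M$. If there are none, (14) is trivial on $M$.

The functions which vanish on $M$ have $\nabla_Mf_i=0$. So the left side of (14) is at least

$$G=\Big\|\sum_{j\le d}\lambda_j\nabla_Mf_j(x)\Big\|.$$

There are finitely many manifolds and indices, and $\theta$ may be increased. It is therefore enough to prove that $\lambda_1f_1(x)^\theta\le K_1G$ on $M$ near $c$, for some $\theta\in(0,1)$ and $K_1>0$.

Define $Z$ by (5), with $x_0=c$ and $\rho=1$, replacing the restriction $\mu_1\le\Lambda$ by $\mu_1\le1/f_1(x)$. Conditions (Z1) and (Z2) still hold. Put $\omega(s,\delta)=(0,s,(\delta,\dots,\delta))$. We claim that $s\mapsto\Gamma(\omega(s,\delta))$ is integrable at $0^+$ for some $\delta>0$.

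This is clear if, for some $\delta$, we have $\omega(s,\delta)\notin D$ for all small $s>0$. Otherwise, by o-minimality, for each $\delta$ the triple $\omega(s,\delta)$ lies in a single class of Lemma 2 for all small $s$. One class occurs in this way for arbitrarily small values of $\delta$.

Fix a triple $\tilde\omega=\omega(\tilde s,\tilde\delta)$ in that class. The coordinates of $\hat y(\tilde\omega)$ are positive, so we can choose one of these values $\delta$ below all of them. For small $s$, the triple $\omega(s,\delta)$ is in the class of $\tilde\omega$, and

$$\omega(s,\delta)\le\tilde\omega,\qquad \hat y(\omega(s,\delta))\le\hat y(\tilde\omega).$$

Lemma 2 gives $\int_s^{\tilde s}\Gamma(\omega(u,\delta))\,du\le K$, which proves the claim.

An integrable globally subanalytic germ is $O(s^{-\theta})$ for some $\theta\in(0,1)$, by its Puiseux expansion. After decreasing $\delta$, we thus have

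$$\Gamma(\omega(s,\delta))\le K_1s^{-\theta}<1/s\qquad(0<s<\delta). \tag{15}$$

Let $x\in M$ be so close to $c$ that $\|x-c\|\le\frac12$ and all $f_j(x)<\delta$, and put $s=f_1(x)$. Suppose that $\lambda_1s^\theta>K_1G$. Multiply $(\lambda_1,\dots,\lambda_d)$ by $\min\{1/G,\,1/(\lambda_1s)\}$, where $1/0=+\infty$. This gives a point of $Z(\omega(s,\delta))$ with

$$\mu_1=\min\{\lambda_1/G,\,1/s\}>K_1s^{-\theta},$$

which contradicts (15). □

**Theorem 5:** *Assume (H1), and let $V,\phi_1,\dots,\phi_\nu$ be rescaled selections of a subanalytic list $f$. Suppose that the functions $g_i$ used for the costs have difference quotients in an interval $[\alpha,\beta]$ with $\alpha>0$. Let $x$ be a solution on $[0,+\infty)$; if $\nu\ge2$, assume that it satisfies (11). Let $c$ be its limit, and let $\theta$ be an exponent given by Theorem 4 at $c$. Then:*

*(1) if $\theta>\frac12$, then $\|x(t)-c\|=O\big(t^{-(1-\theta)/(2\theta-1)}\big)$;*

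*(2) if $\theta=\frac12$, then $\|x(t)-c\|=O(e^{-bt})$ for some $b>0$;*

*(3) if $\theta<\frac12$, then $x$ reaches $c$ in finite time.*

**Proof.** We consider only large times, so that $x(t)\in S$. We first check (11) for $\nu=1$. At a.a. times at which $i$ is active for $\phi$, we have $\alpha|(f_i\circ x)'|\le|(\phi\circ x)'|$. By (8) and (10), $\|x'\|^2\le(\beta/\alpha)|(\phi\circ x)'|$. So (11) holds with $\gamma=\alpha/\beta$.

Put $u(t)=\min_l\big(\phi_l(x(t))-\phi_l(c)\big)\ge0$, and expand $-x'(t)$ by means of (8). For large $t$, an index $i$ which is active for $\phi_l$ at $x(t)$ is also active at $c$. Therefore

$$f_i(x(t))-f_i(c)\ge u(t)/\beta .$$

The coefficients of these terms add up to at least $\alpha$.

As for the terms coming from $V$, by (9) the function $f_i$ is constant on $X_i^\pm(V)\cap\mathrm{bd}(S)$. If $x$ meets this set at arbitrarily large times, the constant is $f_i(c)$. Hence all the terms are admissible in (14), after those with the same index are merged using the convexity of $\partial f_i(x(t))$. We obtain

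$$\|x'(t)\|\ge\kappa_1u(t)^\theta,\qquad\kappa_1=\kappa\alpha\beta^{-\theta}.$$

By (11), $u'\le-\gamma\|x'\|^2$ almost everywhere. In particular, $x$ is constant once $u$ vanishes. While $u>0$,

$$u'\le-\gamma\kappa_1^2u^{2\theta},\qquad-(u^{1-\theta})'\ge(1-\theta)\gamma\kappa_1\|x'\|.$$

The second inequality gives $\|x(t)-c\|=O(u(t)^{1-\theta})$. Integrating the first one gives the three cases. □

## III. Examples

In these planar examples $S$ is convex and $V=\mathrm{dist}(\cdot,S)$, so (H1) and (H2) hold.

**Example 1.** Let $S=[0,1]^2$ and $\sigma\ge1$. Put

$$g(u)=u\,(2+\sin\log|u|),\qquad g(0)=0,\qquad\phi(x)=\max\{x_1,g(x_2)\}.$$

Since $2-\sqrt2\le g'\le2+\sqrt2$, Theorems 2 and 5 apply. The set $\{u\in(0,\frac12):\phi(2u,u)=\phi(2u,0)\}$ has infinitely many components. So neither $\phi$ nor any injective rescaling of $\phi$ is definable in an o-minimal structure.

On the curve $x_1=g(x_2)$, $0<x_2<\frac13$, the set $\partial\phi$ contains the tangent vector $\frac{g'}{1+g'^2}(g',1)$. Hence a solution runs down this curve and stops at the origin. Along it, $x_1/x_2=2+\sin\log x_2$. Its secants do not converge, and it crosses the line $x_1=2x_2$ infinitely often. Thus finite length holds under (H3), although the properties proved in [15], [16] for definable potentials can fail.

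**Example 2.** Let $S=[-1,1]^2$, let $Q\subset[0,1]$ be the Cantor set, and put

$$g_1(u)=\int_0^u\min\{1,\mathrm{dist}(v,Q)\}\,dv,\qquad\phi(x)=\max\{g_1(x_1x_2),\ g(x_2-x_1^2)\},$$

with $g$ as above. Near $c=(\frac12,0)$ we have $\phi=g_1(x_1x_2)$, which is not quasiconvex. Every nearby point with $x_1x_2\in Q$ is critical. So critical points with values above $\phi(c)$ accumulate at $c$, and no Kurdyka–Łojasiewicz inequality holds there. Theorem 2 applies, with the same constant $L$ as for any other pair of rescalings.

**Example 3.** The restriction to monotone solutions in Theorem 3 is necessary. For $S=[-2,2]^2$, $\phi_1=x_1$ and $\phi_2=-x_1$, the curve $(\sin t,0)$ solves (1) and does not converge. The same two functions show that (14) fails if one includes the indices with $f_i(x)<f_i(c)$ and uses $|f_i(x)-f_i(c)|$.

**Example 4.** Sums cannot be added to the operations allowed by (H3). Consider a class of functions on $U$ which contains the Lipschitz semialgebraic functions. Suppose that it is stable under sums, changes of sign and composition with nondecreasing Lipschitz functions.

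Every Lipschitz function of one variable is a difference of two nondecreasing ones, so the class is stable under all Lipschitz compositions. It is therefore stable under squares and, by polarization, under products. In particular, it contains every function

$$a_0(\|x\|)+a_1(\|x\|)\,x_1+a_2(\|x\|)\,x_2$$

with $a_0,a_1,a_2$ Lipschitz. The smooth "Mexican hat" of [1] has this form, and one of its gradient trajectories spirals towards the whole unit circle. Taking for $S$ the closed disc of radius 2, we see that Theorem 2 fails for every such class.
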